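# Tight VC-Dimension Bounds for Inflated Semialgebraic Sets of Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a subset of $\mathbb R^d$ on which $s$ polynomials of degree at most $p$ are all nonpositive, and inflate it by a Euclidean ball. For every fixed $p$ and all $d\ge4$, $s\ge2$, we determine the VC-dimension of the resulting range space up to a constant factor. When $s\le d$ it is $\Theta(s^2d)$ for $p=1$, $\Theta(s^2d^2\log(2d/s))$ for $p=2$, and $\Theta(sd^{p+1})$ for $p\ge3$. When $s\ge d$ it is $\Theta(sd^{p+1}\log(2s/d))$. In particular, the $s\log s$ growth given by composition arguments does not survive inflation. These lower bounds use radius one and, unless $s=2$ and $p\ge3$, only convex sets. For $d\ge5$ and $s\ge dp$ we also obtain a tight bound whose constants do not depend on $p$.

# Chapter 1. Introduction

Watkins [1] studies two range spaces. The first consists of inflated polynomials, the Minkowski sums of a ball and the graph of a $d$-variate polynomial of degree $p$. For these the thesis gives the upper bound $O(dp^{O(d)})$ and the interpolation lower bound $\binom{d+p}{p}$. The second consists of semialgebraic sets formed from $s$ polynomials. There a composition argument gives a bound that grows like $s\log s$.

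We ask how far these results extend when a semialgebraic set is itself inflated. Unions cause no difficulty, because inflation commutes with union. Intersections are different, since the distances to $s$ sets do not determine the distance to their intersection.

We answer the question with matching bounds. For $d\ge4$ and $s\ge 2$, the VC-dimension of inflated intersections has the following order, with constants depending only on $p$.

| degree | $s\le d$ | $s\ge d$ |
|---|---|---|
| $p=1$ | $s^2d$ | $sd^2\log(2s/d)$ |
| $p=2$ | $s^2d^2\log(2d/s)$ | $sd^3\log(2s/d)$ |
| $p\ge3$ | $sd^{p+1}$ | $sd^{p+1}\log(2s/d)$ |

Before inflation the VC-dimension is $O(sd^p\log s)$. For example, inflating an intersection of $d$ convex quadrics raises it from $O(d^3\log d)$ to $\Theta(d^4)$.

The thesis identifies kinks in the inflated boundary as an obstacle to composition arguments. Inflated convex sets have no kinks, so our examples show that composition fails even without them.

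Chapter 2 collects definitions and earlier results. Chapter 3 contains the proofs, and Chapter 4 gives applications.

# Chapter 2. Background, Definitions, and Prior Work

## 2.1 Definitions

Logarithms have base 2, and $|\cdot|$ is the Euclidean norm. A family of ranges *shatters* a finite set $X$ if every subset of $X$ is the intersection of $X$ with a range. Its *VC-dimension* is the largest size of a shattered set.

**Definition 1 (Inflated Semialgebraic Sets).** For real polynomials $P_1,\dots,P_s$ of degree at most $p$, let
$$K=\{x\in\mathbb R^d: P_1(x)\le0,\dots,P_s(x)\le0\}.$$
The *inflation* of $K$ with radius $r\ge0$ is $\{w:\operatorname{dist}(w,K)\le r\}$. We write $V(d,s,p)$ for the VC-dimension of all such inflations.

Taking cylinders and repeating constraints shows that $V$ is nondecreasing in $d$ and $s$. Put $N=\binom{d+p}{p}$ and
$$E=\sum_{k=0}^d\binom sk\quad\text{if }p=1,\qquad E=\binom{s+d}{d}(p-1)^d\quad\text{if }p\ge2 .$$
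For fixed $p$ and $s\le d$, standard binomial estimates show that $\log E$ has order $s$, $s\log(2d/s)$ or $d$, according as $p=1$, $p=2$ or $p\ge3$. For $s\ge d$ it has order $d\log(2s/d)$. Every entry of the table therefore has order $sN\log E$.

## 2.2 Methods of Bounding VC-Dimension

**Theorem 1 (Warren [2]).** There is an absolute constant $C$ such that the zero sets of $n\ge m$ nonzero real polynomials of degree at most $\Delta\ge1$ divide $\mathbb R^m$ into at most $(C\Delta n/m)^m$ connected components.

**Theorem 2 (Composition [3], [4]).** The $s$-fold unions or intersections of a class of VC-dimension $v$ have VC-dimension $O(vs\log s)$, for $s\ge2$. The $s$-fold intersections of half-spaces in $\mathbb R^d$, $d\ge4$, have VC-dimension $\Omega(ds\log s)$.

## 2.3 Interpolation

**Theorem 3 (Alexander–Hirschowitz [5]).** Let $d\ge5$, $p\ge3$ and $k(d+1)\le N$. At $k$ general points of $\mathbb R^d$, the values and gradients of a polynomial of degree at most $p$ can be prescribed arbitrarily.

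## 2.4 Discriminants

Let $h_j$ denote the sum of all monomials of degree $j$ in its arguments.

**Theorem 4 (Nie [6], Benoist [7]).** Let $1\le k\le d+1$, and consider forms $f_1,\dots,f_k$ in $d+1$ variables of degrees $p_1,\dots,p_k\ge2$. There is an integer polynomial in their coefficients that vanishes exactly when the forms have a common nonzero complex root at which their gradients are linearly dependent. Its degree in the coefficients of $f_i$ is
$$\Big(\prod_{j\ne i}p_j\Big)\,h_{d+1-k}(p_1-1,\dots,p_k-1,p_i-1).$$

## 2.5 Prior Work

Quantifier elimination and the method of Goldberg and Jerrum [8] give $V=O(sNd\log(2sp))$. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich [9] study learnability under more general definable neighborhoods.

The closest earlier lower bounds concern polyhedra. One is the bound of Csikós, Kupavskii and Mustafa in Theorem 2. The other is the recent preprint [10], which constructs large shattered sets for polytopes with a bounded number of vertices. By polarity and rescaling, such constructions also apply to inflated polyhedra with $s>d$. We therefore claim no priority for the linear lower bound when $s$ is of order $d$ or larger. We prove it directly because higher degrees need it in a particular form.

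Our constructions use two established ideas. One is to store many bits in a real parameter and extract them by iteration, as in lower bounds for neural networks [11]. The other is that a parametric convex program can have an exponentially long solution path [12].

# Chapter 3. Main Results

## 3.1 Problem Statement

**Problem 1.** What is the order of $V(d,s,p)$? Is it bounded by a constant times $V(d,1,p)\,s\log s$, as it would be for unions?

## 3.2 Our Approach

For the upper bound, we show that a point can enter or leave a range only when the parameters cross a hypersurface of degree $E^{O(1)}$.

For the lower bound, we first fix all the constraints except for one constant term. We show that this constant and the radius already shatter $\Omega(\log E)$ points. Interpolation then places $\Omega(sd^p)$ independent copies of this two-parameter family in the fibers of a single set.

## 3.3 Proof of the Upper Bound

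**Theorem 5.** For all $d,s,p\ge1$ we have $V(d,s,p)=O(sN\log E)$, with an absolute constant.

*Proof.* Describe a range by $\theta=(P_1,\dots,P_s,\varrho)\in\mathbb R^m$, where $m=sN+1$ and $\varrho=r^2$. For a point $w$, put $P_0(x)=|x-w|^2-\varrho$. Let $A_w$ be the set of $\theta$ for which the system $P_0,\dots,P_s\le0$ has a solution. Thus $A_w$ describes the ranges that contain $w$. It is closed, since $P_0\le0$ bounds the solutions.

We construct a nonzero polynomial $F_w(\theta)$ of degree $E^{O(1)}$ that vanishes on the boundary of $A_w$.

Let $\theta$ be a boundary point and let $x$ be a solution. Suppose the polynomials vanishing at $x$ had independent gradients there. A small displacement of $x$ would then make all the inequalities strict, and $\theta$ would be an interior point. So there is a set $J\subseteq\{0,\dots,s\}$ such that the $P_j$, $j\in J$, vanish at $x$ and their gradients form a minimal dependent set. Its size $k$ is at most $\min(s,d)+1$.

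For each such $J$ we give a nonzero polynomial $F_J(\theta)$ that vanishes in this situation. Their product will be $F_w$.

*Case $p\ge2$.* Homogenize $P_0$ to degree 2 and the other polynomials to degree $p$. Since they vanish at $x$, Euler's identity extends the dependence to the homogeneous gradients. Let $F_J$ be the discriminant of Theorem 4. It is a nonzero polynomial in $\theta$: the homogenization of $P_0$ defines a smooth quadric when $\varrho\ne0$, and by Bertini's theorem general choices of the other forms give a transverse or empty intersection.

The polynomial $h_{d+1-k}$ in $k+1$ arguments has $\binom{d+1}k$ terms. Using $p\le2(p-1)$, we get
$$\deg F_J\le kp^{k-1}(p-1)^{d+1-k}\binom{d+1}k\le4^{\min(s,d)}(p-1)^d\binom{d+1}k .$$
There are $\binom{s+1}k$ sets of size $k$, so Vandermonde's identity gives
$$\deg F_w\le4^{\min(s,d)}(p-1)^d\binom{s+d+2}{d+1}=E^{O(1)}.$$

*Case $p=1$.* Write $P_j(x)=a_j\cdot x+b_j$. If $0\notin J$, the vectors $(a_j,b_j)\in\mathbb R^{d+1}$, $j\in J$, are dependent. Let $F_J$ be their Gram determinant.

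If $0\in J$, the vectors $a_j$, $j\in J\setminus\{0\}$, are independent and $x-w$ lies in their span. Let $M$ be their Gram matrix and let $v=(P_j(w))_{j\in J\setminus\{0\}}$. Then $\varrho=|x-w|^2=v^TM^{-1}v$. We take
$$F_J=\varrho\det M-v^T\operatorname{adj}(M)\,v,$$
which is read as $\varrho$ when $J=\{0\}$. In both subcases $F_J$ is nonzero and has degree at most $2k$. Hence
$$\deg F_w\le\sum_{k\le d+1}2k\binom{s+1}k=2(s+1)E\le2E^2.$$

Now suppose that $n\ge m$ points are shattered, and take parameters realizing some subset. Decrease all of $P_0,\dots,P_s$ by a small positive constant. The feasible systems become strictly feasible. The infeasible ones remain infeasible, because each $A_w$ is closed. The subset is therefore realized on an open set of parameters, and in particular at a point where no $F_w$ vanishes.

Membership in each $A_w$ is constant on each component of the complement of the zero sets. Theorem 1 gives $2^n\le(CE^{O(1)}n/m)^m$, so $n=O(m\log E)$. ∎

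## 3.4 Lower Bound with Interpolation and Decoders

### 3.4.1 Two Facts about Distance

For $K\subseteq\mathbb R^m\times\mathbb R^k$, write $K_x=\{z:(x,z)\in K\}$ for the fiber over $x$.

**Lemma 1 (Stretching).** Let $K$ be closed and let $K^\lambda=\{(\lambda x,z):(x,z)\in K\}$. As $\lambda\to\infty$,
$$\operatorname{dist}\big((\lambda x,w),K^\lambda\big)\to\operatorname{dist}(w,K_x).$$

*Proof.* The left side never exceeds the right side. Suppose that, along a sequence $\lambda\to\infty$, points $(x_\lambda,z_\lambda)\in K$ satisfy $\lambda^2|x_\lambda-x|^2+|z_\lambda-w|^2\le c^2$. A subsequence converges to a point $(x,z)\in K$ with $|z-w|\le c$. ∎

**Lemma 2 (Reading the Nearest Point).** Let $G$ be closed and nonempty, and let $\rho=\operatorname{dist}(w,G)>0$. Suppose that $v\cdot(z-w)$ has the same nonzero sign for all points $z\in G$ nearest to $w$. For all small $\varepsilon>0$, the distance from $w+\varepsilon v$ to $G$ is less than $\rho$ if this sign is positive, and greater than $\rho$ if it is negative.

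*Proof.* We use the identity
$$|z-w-\varepsilon v|^2=|z-w|^2-2\varepsilon\,v\cdot(z-w)+\varepsilon^2|v|^2.$$
In the positive case, apply it to a point nearest to $w$. In the negative case, apply it to a point $z_\varepsilon$ nearest to $w+\varepsilon v$. All limit points of $z_\varepsilon$ as $\varepsilon\to0$ are nearest to $w$, so eventually $v\cdot(z_\varepsilon-w)<0$. Also $|z_\varepsilon-w|\ge\rho$. ∎

### 3.4.2 From Two Parameters to Many

**Definition 2 (Decoder).** A *$(k,c,n)$-decoder* consists of polynomials $Q_1,\dots,Q_c$ on $\mathbb R^k$ and points $w_1,\dots,w_n\in\mathbb R^k$ with the following property. Put
$$G(a)=\{z:Q_1(z)\le a,\ Q_2(z)\le0,\dots,Q_c(z)\le0\}.$$
For each $T\subseteq\{1,\dots,n\}$ there are $a\in\mathbb R$ and $\rho>0$ such that $\operatorname{dist}(w_i,G(a))<\rho$ for $i\in T$, and $\operatorname{dist}(w_i,G(a))>\rho$ for $i\notin T$.

We fix one pair $(a,\rho)$ for each $T$. There are finitely many pairs and the inequalities are strict, so the limits below may be taken for all of them at once.

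To switch constraints on and off, we use the affine functions and points
$$L_j(\xi)=2j\xi_1-\xi_2-j^2,\qquad \xi^i=(i,i^2)\in\mathbb R^2 .$$
They satisfy $L_j(\xi^i)=-(i-j)^2$.

**Lemma 3 (Interpolation).** Suppose there is a $(k,c,n)$-decoder of degree at most $p$. Then for all $m\ge p$ and $g\ge1$,
$$V(k+m+3,\ c-1+2g,\ p)\ge g\binom mp n,$$
and radius one suffices.

*Proof.* Scale the decoder so that all its radii $\rho$ are less than 1. Use coordinates $(x,\xi,z,h)\in\mathbb R^m\times\mathbb R^2\times\mathbb R^k\times\mathbb R$. An *address* is a pair $(j,S)$, where $1\le j\le g$ and $S$ is a $p$-element subset of $\{1,\dots,m\}$.

Prescribe a subset of $\{1,\dots,n\}$ at each address, and let $(a_{j,S},\rho_{j,S})$ be its pair. Define
$$A_j(x)=\sum_Sa_{j,S}\prod_{i\in S}x_i,\qquad B_j(x)=\sum_S\sqrt{1-\rho_{j,S}^2}\ \prod_{i\in S}x_i .$$
Let $K$ be defined by $Q_2(z),\dots,Q_c(z)\le0$ together with
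$$Q_1(z)\le A_j(x)-R\,L_j(\xi),\qquad h\ge B_j(x)+R\,L_j(\xi)\qquad(1\le j\le g).\tag{1}$$

Consider the fiber over $(x,\xi)=(\mathbf 1_S,\xi^j)$, where $\mathbf 1_S$ is the indicator vector of $S$. For large $R$, the two constraints in (1) with index $j$ imply all the others in (1). The fiber is therefore
$$G(a_{j,S})\times\Big[\sqrt{1-\rho_{j,S}^2},\ \infty\Big).$$
Its squared distance from $(w_i,0)$ is
$$1+\operatorname{dist}(w_i,G(a_{j,S}))^2-\rho_{j,S}^2 .$$
This is less than 1 if $i$ is in the prescribed subset, and greater than 1 otherwise. By Lemma 1, for large $\lambda$ the unit inflations of the stretched sets shatter the points $(\lambda\mathbf 1_S,\lambda\xi^j,w_i,0)$. ∎

### 3.4.3 A Linear Decoder

**Lemma 4.** For all $\ell,b\ge1$ there is a linear decoder with $k=2\ell+3$, $c\le6^b\ell$ and $n=b\ell$.

*Proof.* Let $q=2^b$ and let $\tau(u)=1-|2u-1|$ on $\mathbb R$. The iterate $\tau^t$ is piecewise linear. Its breakpoints are the $i/2^t$ with $0<i<2^t$, and its slope changes by $\pm2^{t+1}$ at each. Put
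$$\Phi(u)=q\sum_{i=1}^{q-1}|u-i/q|,\qquad\Phi_t=\Phi+\tau^t\quad(0\le t\le b).$$
Each of these functions is convex and is a maximum of at most $q$ affine functions.

In the variables $z=(u_1,y_1,\dots,u_\ell,y_\ell)$, impose
$$u_1\ge-a,\qquad y_r\ge\Phi(u_r)\ \ (r\le\ell),\qquad u_{r+1}\ge\Phi_b(u_r)-y_r\ \ (r<\ell).\tag{2}$$
Take $-a\in(0,1)$, and let $z^*$ satisfy (2) with equality throughout. Then $u^*_{r+1}=\tau^b(u^*_r)$, and all entries of $z^*$ are nonnegative. For $j=(r-1)b+t+1$ with $1\le r\le\ell$ and $0\le t<b$, define $\psi_j(z)=\Phi_t(u_r)-y_r$. Then
$$\psi_j(z^*)=\tau^{j-1}(-a)\in[0,1].$$

We next find positive weights $W$, independent of $a$ and $j$, such that $z^*$ minimizes $W\cdot z+\psi_j(z)$ subject to (2). The system has the form $z_i\ge f_i(z_1,\dots,z_{i-1})$. Let $\Lambda\ge1$ be a Lipschitz constant, in the maximum norm, for all $f_i$ and $\psi_j$. Put $D=\Lambda^{2\ell}$.

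For feasible $z$, let $\delta_i=z_i-f_i(z_1,\dots,z_{i-1})\ge0$. Induction gives $|z_i-z_i^*|\le\sum_{t\le i}\Lambda^{i-t}\delta_t$, and hence
$$\|z-z^*\|_\infty\le D\sum_t\delta_t,\qquad z_i-z_i^*\ge\delta_i-D\sum_{t<i}\delta_t .$$
Define the weights backwards by $W_t=\Lambda D+D\sum_{i>t}W_i$. Then
$$W\cdot(z-z^*)\ge\Lambda D\sum_t\delta_t\ge\psi_j(z^*)-\psi_j(z),$$
as required.

Add variables $h\in\mathbb R$ and $\xi\in\mathbb R^2$, with the constraints
$$h\ge W\cdot z+\psi_j(z)+L_j(\xi)\qquad(1\le j\le b\ell).$$
Altogether there are at most $(b+2)q\ell\le6^b\ell$ linear inequalities, and only the first involves $a$.

In the fiber over $\xi=\xi^j$, the minimum of $h$ is $W\cdot z^*+\tau^{j-1}(-a)$. Indeed, the $j$th constraint gives this lower bound. It is attained at $z=z^*$, because $L_i(\xi^j)\le-1$ for $i\ne j$.

Scale the $z$-coordinates by a factor tending to zero. The distance from the origin to this fiber tends to the minimum of $h$. Then stretch $\xi$ by Lemma 1. We obtain points $w_j$ whose distances to $G(a)$, for any finite list of values of $a$, are as close as we wish to $W\cdot z^*+\tau^{j-1}(-a)$. Take $\rho=W\cdot z^*+\frac12$.

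Every point of $(0,1)$ has a $\tau$-preimage in each of $(0,\frac12)$ and $(\frac12,1)$. Choosing preimages backwards, we can place each of the $b\ell$ iterates on a prescribed side of $\frac12$. So all subsets occur. ∎

### 3.4.4 A Quadratic Decoder

Each quadric below works in its own block of $2^{b+1}$ variables. It reveals $b$ bits and passes the remaining information to the next quadric.

**Lemma 5.** For all $\ell,b\ge1$ there is a $(2^{b+1}\ell,\ \ell,\ b\ell)$-decoder whose polynomials are convex quadratics.

*Proof.* Let $q=2^b$. On $\mathbb R^{2q}$, and for $\lambda>0$, define
$$Q(z)=\sum_{j=1}^{2q}\frac{(z_j-1)^2}{j},\qquad \zeta(\lambda)=\Big(\frac\lambda{\lambda+j}\Big)_{j=1}^{2q},\qquad u(\lambda)=Q(\zeta(\lambda))=\sum_{j=1}^{2q}\frac j{(\lambda+j)^2}.$$
The function $u$ is a homeomorphism from $(0,\infty)$ onto $U=(0,Q(0))$. The point $\zeta(\lambda)$ minimizes $|z|^2+\lambda Q(z)$. Expanding this quadratic about its minimum gives
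$$Q(z)\le u(\lambda)\quad\Longrightarrow\quad|z|^2\ge|\zeta(\lambda)|^2+|z-\zeta(\lambda)|^2.\tag{3}$$

By partial fractions, for every polynomial $H$ of degree less than $2q$ there is a vector $v$ with
$$v\cdot\zeta(\lambda)=\frac{\lambda H(\lambda)}{\prod_j(\lambda+j)} .$$
Label the $q$ intervals $I_i=[2i-1,2i]$ by the $q$ sign vectors of length $b$. We choose vectors of two kinds.

* For $1\le t\le b$, choose $v_t$ so that, throughout each $I_i$, the sign of $v_t\cdot\zeta$ is entry $t$ of the label. This requires at most $q-1$ roots of $H$, placed in the gaps between intervals.
* By interpolation at $2q$ points, choose $\gamma$ with $\gamma\cdot\zeta(2i-1)=0$ and $\gamma\cdot\zeta(2i)=Q(0)$ for all $i$. Then $\gamma\cdot\zeta$ takes every value in $U$ on each $I_i$.

Let $G(a)$ consist of the tuples $(z^1,\dots,z^\ell)\in(\mathbb R^{2q})^\ell$ satisfying
$$Q(z^1)\le a,\qquad Q(z^{r+1})\le\gamma\cdot z^r\quad(1\le r<\ell).$$
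A pattern of $b\ell$ signs selects intervals $I_{i_1},\dots,I_{i_\ell}$. Working backwards, choose $\lambda_r\in I_{i_r}$ with $\gamma\cdot\zeta(\lambda_r)=u(\lambda_{r+1})$ for $r<\ell$. Put $a=u(\lambda_1)$. Then $G(a)$ contains $(\zeta(\lambda_1),\dots,\zeta(\lambda_\ell))$ and does not contain the origin.

Let $z_\varepsilon$ minimize $\sum_r\varepsilon^r|z^r|^2$ on $G(a)$. We prove by induction on $r$ that $z^r_\varepsilon\to\zeta(\lambda_r)$ as $\varepsilon\to0$.

At $z_\varepsilon$, the right side of the $r$th constraint tends to $u(\lambda_r)$. This is trivial for $r=1$ and otherwise follows from the induction hypothesis. For small $\varepsilon$ it therefore equals $u(\lambda')$, where $\lambda'\to\lambda_r$.

Form a competitor by keeping the first $r-1$ blocks and replacing block $r$ by $\zeta(\lambda')$. Replace each later block in turn by the point on the curve $\zeta$ that makes its constraint an equality. Since $U$ is open and all the maps are continuous, these points exist and stay bounded for small $\varepsilon$. Minimality now gives
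$$|z^r_\varepsilon|^2\le|\zeta(\lambda')|^2+O(\varepsilon).$$
By (3), $z^r_\varepsilon-\zeta(\lambda')\to0$, which completes the induction.

Fix $\varepsilon$ so small that, for every pattern, the $b\ell$ numbers $v_t\cdot z^r_\varepsilon$ have the prescribed signs. Rescale block $r$ by $\varepsilon^{r/2}$. The minimizer becomes the unique point nearest to the origin, and these numbers remain fixed linear functionals of it. Lemma 2, with $w=0$, supplies the $b\ell$ points of the decoder. ∎

### 3.4.5 A Cubic Decoder

**Lemma 6.** For every $n\ge1$ there is an $(n+1,1,n)$-decoder of degree at most 3. Its polynomial is convex on $\{|z|\le3\}$, and the interior of this ball contains the closed balls of radius $\rho$ about the $w_i$, for each of its radii $\rho$.

*Proof.* Let $\kappa=1/100$. For small $\eta>0$, put $\eta_1=\eta$ and $\eta_i=\kappa\eta_{i-1}^2/2$. In the variables $z_0,\dots,z_n$, define
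$$f_1=z_0,\qquad f_i=z_{i-1}^2-2\eta_{i-1}^2\ \ (i\ge2),\qquad Q(z)=\tfrac12|z|^2-z_0-\kappa\sum_{i=1}^nz_if_i .$$
On $\{|z|\le3\}$ the Hessian of $\sum z_if_i$ has absolute row sums at most 18. So $Q$ is convex there.

Given $n$ signs, choose $y_n=\pm1$ and $y_{i-1}=\pm\sqrt{y_i+2}$ with those signs. All $y_i$ lie in $(-2,2)\setminus\{0\}$, and $y_i=y_{i-1}^2-2$. Put $a=-2\eta y_1/\kappa$ and $w=-e_0$, where $e_0,\dots,e_n$ are the coordinate vectors. Let $z$ be any point of $G(a)=\{Q\le a\}$ nearest to $w$, and let $\eta\to0$.

We first show that $z\to0$. For fixed $t\in(0,1)$, the point $te_0$ eventually lies in $G(a)$. Thus $\limsup|z-w|\le1$. When $\eta=0$, convexity gives $Q\ge-z_0$ on $\{|z|\le3\}$. Every limit point of $z$ therefore satisfies $z_0\ge0$ and $|z-w|\le1$, and so is the origin.

Since $w\notin G(a)$ and $\nabla Q(z)\to-e_0$, we have $Q(z)=a$ and $z-w=-\mu\nabla Q(z)$ with $\mu\to1$. Put $z_{n+1}=0$. For $i\ge1$, coordinate $i$ of this equation is
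$$z_i(1+\mu-2\mu\kappa z_{i+1})=\mu\kappa f_i,\qquad\text{so}\qquad z_i=\big(\kappa/2+o(1)\big)f_i.\tag{4}$$
It follows that $|z|=O(|z_0|+\eta^2)$. As $a=Q(z)=-z_0+o(|z|)$, we get $z_0=-a+o(\eta)$. Now (4) gives $z_1/\eta_1\to y_1$ and, inductively,
$$\frac{z_i}{\eta_i}=(1+o(1))\bigg(\Big(\frac{z_{i-1}}{\eta_{i-1}}\Big)^2-2\bigg)\to y_i .$$

For small $\eta$, the coordinates $z_1,\dots,z_n$ of every nearest point thus have the prescribed signs. Apply Lemma 2 with $w_i=w+\varepsilon e_i$. Both $|w_i|$ and $\rho$ are close to 1, which gives the last assertion. ∎

## 3.5 Tight VC-Dimension Bound for Fixed Degree

**Theorem 6.** Fix $p\ge1$. For all $d\ge4$ and $s\ge2$,
$$V(d,s,p)=\Theta(sN\log E),$$
with constants depending only on $p$. The lower bound holds with radius one. Unless $s=2$ and $p\ge3$, it also holds with $K$ restricted to be convex.

*Proof.* The upper bound is Theorem 5.

If $d<\max(18,2p)$, the required lower bound is $\Omega(s\log s)$. Take the shattered set of Theorem 2, and scale it until every excluded point has distance greater than 1 from the corresponding polyhedron. If $p=1$ and $s<18$, the required bound is $\Omega(d)$, which single half-spaces give.

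In the remaining cases, put
$$m=\lfloor d/2\rfloor,\qquad \bar d=\lfloor d/3\rfloor,\qquad g=\max(1,\lfloor s/3\rfloor).$$
Then $\bar d+m+3\le d$, $3g-1\le s$ and $g\binom mp=\Omega(sN)$. By Lemma 3, it suffices to give a decoder of degree at most $p$ with $k\le\bar d$, $c\le g$ and $n=\Omega(\log E)$.

* If $p=1$ or $s\ge d$, then $s\ge18$. Use Lemma 4 with $\ell=\min(\lfloor g/6\rfloor,\lfloor(\bar d-3)/2\rfloor)$ and $b=\lfloor\log_6(g/\ell)\rfloor$. This gives $n=\Omega(s)$ for $s\le d$, and $n=\Omega(d\log(2s/d))$ for $s\ge d$.
* If $p=2$ and $s<d$, use Lemma 5 with $\ell=\min(g,\lfloor\bar d/4\rfloor)$ and $b=\lfloor\log(\bar d/\ell)\rfloor-1$. This gives $n=\Omega(s\log(2d/s))$.
* If $p\ge3$ and $s<d$, use Lemma 6 with $n=\bar d-1$.

It remains to arrange convexity when $p\ge2$. In (1), subtract $R'(|x|^2-p)$ from each $A_j$ and add it to each $B_j$. This changes nothing at the points $\mathbf 1_S$. If $p=2$, a large $R'$ makes every constraint convex.

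Suppose $p\ge3$ and $s\ge3$. At most $s-1$ constraints have been used. The decoder's polynomials are convex on some ball $\{|z|\le Z\}$ whose interior contains all the closed balls of radius $\rho$ about the $w_i$. Add the constraint
$$|z|^2+\delta|x|^2\le Z^2,$$
with $\delta>0$ so small that its fibers over the $\mathbf 1_S$ still contain those balls. The distance comparisons in Lemma 3 are unchanged. The new constraint defines a convex set on which $x$ is bounded. For large $R'$, all the other constraints are convex on this set, so $K$ is convex. Stretching preserves convexity. ∎

This answers the second question of Problem 1 negatively. Theorem 5 gives $V(d,1,1)=O(d)$ and $V(d,1,2)=O(d^2\log d)$, while $V(d,d,1)=\Theta(d^3)$ and $V(d,d,2)=\Theta(d^4)$.

## 3.6 Tight VC-Dimension Bound for Growing Degree

**Theorem 7.** For all $d\ge5$, $p\ge1$ and $s\ge dp$,
$$V(d,s,p)=\Theta\bigg(s\binom{d+p}p\,d\log\frac{2s}d\bigg),$$
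with absolute constants.

*Proof.* Since $p\le s/d$, we have $\log E=O(d\log(2s/d))$. Theorem 5 gives the upper bound, and Theorem 6 gives the lower bound for $p\le2$.

Let $p\ge3$. By Theorem 6, the unit inflations of polyhedra with $s$ constraints shatter a set $X$ of size $\Omega(sd^2\log(2s/d))$. Relax the constraints slightly. For each included point, the closed unit ball about it now contains a strict solution. For each excluded point, that ball still contains no solution. Both properties persist under sufficiently small locally uniform perturbations of the constraints.

Take $k=\lfloor N/(d+1)\rfloor$ points $y_1,\dots,y_k$ as in Theorem 3. Choose any $k$ subsets of $X$, and let the affine functions $f_{i1},\dots,f_{is}$ realize the $i$th. There are polynomials $C_j,D_j$ of degree at most $p$ with
$$C_j(y_i)=0,\qquad\nabla C_j(y_i)=\nabla f_{ij},\qquad D_j(y_i)=f_{ij}(0).$$
Put $P_j(x)=\lambda C_j(x/\lambda)+D_j(x/\lambda)$. As $\lambda\to\infty$, we have $P_j(\lambda y_i+z)\to f_{ij}(z)$ locally uniformly in $z$. So for large $\lambda$ the set $\bigcup_i(\lambda y_i+X)$ is shattered. It has $k|X|=\Omega(sNd\log(2s/d))$ points. ∎

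# Chapter 4. Applications

## 4.1 Inflated Semialgebraic Set Learnability

For small $\varepsilon$ and $\delta$, agnostic $(\varepsilon,\delta)$-learning of a class of VC-dimension $v$ has sample complexity $\Theta((v+\log(1/\delta))/\varepsilon^2)$ [13]. For fixed $p$, $d\ge4$ and $s\ge2$, the sample complexity of the ranges in Definition 1 is therefore
$$\Theta\bigg(\frac{sN\log E+\log(1/\delta)}{\varepsilon^2}\bigg).$$
Knowing the radius in advance, provided it is positive, does not change this order.

## 4.2 Classification under Perturbations

Suppose a classifier labels the points of $K$ positive, and an adversary may move each example by distance at most $r>0$. A negative example can be misclassified exactly when it lies in the inflation of $K$. Under the assumptions of Theorem 6, the class of robust losses thus has VC-dimension $\Omega(sN\log E)$. For $s\ge d^2$, this is $\Omega(d)$ times the VC-dimension of the classifiers themselves.

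# Chapter 5. Conclusion

For fixed degree, $d\ge4$ and $s\ge2$, the VC-dimension of inflated intersections has the order of the number of coefficients times $\log E$. The dependence on $s$ differs for linear, quadratic and higher-degree constraints, and in the first two cases it can far exceed the composition bound. We have not determined the order in dimensions below four, or its dependence on a growing degree when $s<dp$.

# References

[1] A. Watkins. *Using Existential Theory of the Reals to Bound VC-Dimension.* Senior thesis (advisor J. Phillips), University of Utah, UUCS-20-008, 2020.

[2] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[4] M. Csikós, A. Kupavskii and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924.

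[5] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 1995.

[6] J. Nie. Discriminants and nonnegative polynomials. *J. Symbolic Comput.* 47, 2012.

[7] O. Benoist. Degrés d'homogénéité de l'ensemble des intersections complètes singulières. *Ann. Inst. Fourier* 62, 2012.

[8] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[9] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426.

[10] *The VC-dimension of vertex-bounded polytopes.* arXiv:2612.18511.

[11] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[12] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.

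[13] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
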